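# Vector Fields for Self-Intersecting Paths on Lie Groups: The Optimal Noise Margin of Memoryless Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many robotic tasks take a rigid body through the same pose repeatedly, with a different continuation each time. A guiding vector field has no memory, so such paths are usually handled by adding a virtual coordinate. We determine what can be achieved without one, for fully actuated first-order systems on a connected matrix Lie group of dimension $m\ge3$. For a piecewise smooth closed path and a small tolerance $\varepsilon$, the *congestion* $N$ is, roughly, the unavoidable number of passes through an $\varepsilon$-ball. The largest relative sensing and actuation noise under which some static feedback follows the path is of order $N^{-1/(m-1)}$, with $N$ evaluated at constant multiples of $\varepsilon$ in the two bounds. The upper bound covers all bounded feedback laws, continuous or not. The lower bound is attained by a smooth field that, without noise, converges almost globally to a cycle following the path. For every $\alpha>1/(m-1)$, noise of order $N^{-\alpha}$ is tolerated at speeds of order one with a Lipschitz constant $O(1/\varepsilon)$ that does not depend on the path. Without noise, the error can also be driven to zero from almost every initial condition.

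## I. Introduction

Polishing tools, inspection drones and manipulator end-effectors often return to poses that they have already visited. A lemniscate passes twice through its node, and a patrol route may use one corridor thousands of times before it repeats. The desired motion is then a self-intersecting closed curve on a Lie group, and the correct velocity at a pose depends on which pass is under way.

Guiding vector fields assign a single velocity to each configuration. They were developed for curves in Euclidean space in [2], [3]. Bartelt, Pimenta, Yao and Gonçalves [1] extended the parametric construction to connected matrix Lie groups. Their field is built from the nearest point of a curve without self-intersections, and they leave self-intersecting curves as an open direction. The difficulty is that a continuous field tangent to both branches of a transversal crossing must vanish there. The standard remedy, due to Yao, de Marina, Lin and Cao [4], stores the path parameter in a virtual coordinate. Recent designs [5], [6] also use it.

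We ask whether this added memory is necessary, and what is lost without it. A robot that may deviate by $\varepsilon$ can record the current pass in its offset from the path. Noise limits how many offsets it can distinguish. Gain appears to be a second limit, because nearby offsets must lead to different destinations. We find the order of the first limit and show that the second does not change the critical exponent.

Our contributions concern fully actuated systems in dimension $m\ge3$ and piecewise smooth closed paths.

1. At small tolerances, the optimal noise margin is $N^{-1/(m-1)}$, up to constant factors in the margin and in the tolerance (Theorem III.11). For paths on a fixed graph, $N$ is computed explicitly (Proposition IV.1).
2. Every exponent $\alpha>1/(m-1)$ is attained with a gain that is independent of the path (Theorem III.10).
3. Without noise, a smooth field makes almost every trajectory converge to the exact path and traverse it in the prescribed order (Theorem III.12).

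Several ingredients come from other areas. The exponent $1/(m-1)$ is that of the thick graph embeddings of Kolmogorov and Barzdin [7], [8]. Storing symbols in the digits of a coordinate is the mechanism of Smale's horseshoe and of Moore's generalized shifts [9], which were realized by area-preserving maps in [10]. Small controls were used to stabilize periodic orbits of chaotic systems in [11] and to prescribe itineraries in [12]. The principle that noise bounds the memory of a dynamical system appears in [13], and graphs are realized as heteroclinic networks in [14]. Our almost global argument is Rantzer's volume argument [15]. To our knowledge, no earlier work gives the noise margin of memoryless path following, or its exponent under a gain bound.

Section II collects the tools. Section III states the problem and proves the results, Section IV treats particular cases, and Section V lists what remains open.

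## II. Preliminaries

### A. Mathematical notation

Let $G$ be a connected matrix Lie group of dimension $m\ge3$, and set $d=m-1$. Fix an isomorphism $\mathcal S:\mathbb R^m\to\mathfrak g$ and give $G$ the left-invariant Riemannian metric for which $\mathcal S$ is an isometry. Its distance is $\varrho$, its balls are $B(\mathbf H,r)$, and "almost every" refers to its volume. We identify a vector field with its body twist $G\to\mathbb R^m$.

Fix $\varepsilon_0\le1$ so small that balls of radius $100\varepsilon_0$ are convex and nearly Euclidean. The letters $C,c$ denote positive constants that may change from line to line. They depend on $G$, on the metric and on explicitly named parameters, but never on the path or on $\varepsilon$.

*Rescaled units* are obtained by dividing lengths and times by a number at most $\varepsilon_0$. Twists are unchanged. The curvature of $G$, its derivatives and the structure constants remain uniformly bounded.

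### B. Review of nearest-point vector fields

Let $\gamma$ be a smooth embedded closed curve, parametrized by arc length. Write $D(\mathbf H)$ for the distance to $\gamma$ and $s^*(\mathbf H)$ for the parameter of the nearest point. The fields in [1], [3] combine a normal term that decreases $D$ with a tangent term that advances $s^*$. We will use this structure around an auxiliary curve, together with two standard facts of Riemannian geometry [16].

**F1.** The normal exponential map sends an open, fiberwise star-shaped neighborhood of the zero section diffeomorphically onto the complement of a closed null set, the cut locus. The radial coordinate is $D$. The same holds for a properly embedded line in a connected complete manifold.

**F2.** In rescaled units, let $\delta\le1$. Suppose that $\gamma$ has curvature at most $A/\delta$ and that

$$\varrho(\gamma(s),\gamma(s'))\ge A^{-1}\min\{\delta,|s-s'|\},\tag{1}$$

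where $|s-s'|$ is the distance along $\gamma$. Given $\theta>0$, there is $c=c(A,\theta)$ such that $s^*$ and $D^2$ are smooth on $\{D\le c\delta\}$. On this tube, off $\gamma$, we have $\nabla s^*\perp\nabla D$ and $|\nabla^2D|\le2/D$. Moreover, $\nabla s^*$ is within $\theta$ of the parallel transport of $\gamma'(s^*)$.

In F2, condition (1) excludes nearest points on distant arcs. The rest is the usual Jacobi field estimate.

### C. Combinatorial tools and volume-preserving motions

**Lemma II.1** (Alon, Chung and Graham [17]). *Every permutation of a $d$-dimensional rectangular grid with at most $n$ points per side is a product of at most $(2d-1)n$ rounds, each consisting of disjoint exchanges of adjacent points.*

This combines their bounds for paths and for Cartesian products.

**Lemma II.2** (Lovász local lemma [18]). *Suppose that each of finitely many events has probability at most $p$ and is independent of the family of all other events except at most $k$. If $ep(k+1)\le1$, then with positive probability none occurs.*

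A *stirring field* is a smooth field $u(t,x)$, compactly supported in $(0,1)\times\mathbb R^d$, with $\operatorname{div}_xu=0$.

**Lemma II.3.**

*(i) Some stirring field supported in the $1/4$-neighborhood of the segment $[0,\mathbf e_1]$ has a time-one map that exchanges $0$ and $\mathbf e_1$.*

*(ii) Let $\{R_k\}$ and $\{R_k'\}$ be two finite families, each of pairwise disjoint closed axis-parallel boxes. Let $T_k:R_k\to R_k'$ be affine bijections with positive diagonal linear parts of determinant one. Then some stirring field has a time-one map equal to $T_k$ on each $R_k$.*

*Proof.* Any motion of disjoint compact convex sets by volume-preserving affine maps extends to a stirring field supported near the moving sets. Indeed, the flux form of each affine velocity field has a primitive, which we cut off near the corresponding set. For (i), apply this to two points moving along arcs with disjoint interiors.

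For (ii), first multiply the centers of the boxes by a factor increasing from $1$ to a large $\lambda$. The boxes remain disjoint, since any two are separated in some coordinate. As $d\ge2$, the initial and final centers can be joined through configurations of distinct points. Follow this motion, magnified by $\lambda$, while changing the shapes by diagonal matrices of determinant one. For large $\lambda$ there are no collisions. Finally, reduce the factor to $1$. ∎

## III. Vector Fields for Self-Intersecting Paths

A *path* is a continuous, piecewise smooth, periodic map $\mathbf H_d:\mathbb R\to G$ with image $\mathcal C$. It may have corners, crossings and retraced arcs. Unless stated otherwise, $\varepsilon\le\varepsilon_0$ and $\operatorname{diam}\mathcal C\ge10\varepsilon$.

**Definition III.1** (Following). A curve $\mathbf H:[0,\infty)\to G$ *follows the path within $\varepsilon$* if there is a continuous, nondecreasing, unbounded function $s$ such that $\varrho(\mathbf H(t),\mathbf H_d(s(t)))\le\varepsilon$ for all $t\ge0$. A closed curve follows the path if its periodic extension does.

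**Definition III.2** (Noise level). Let $\Psi:G\to\mathbb R^m$ be any bounded function. A *solution of noise level $\eta$* is a locally absolutely continuous curve satisfying, almost everywhere,

$$\dot{\mathbf H}=\mathbf H\,\mathcal S\big(\Psi(\widehat{\mathbf H})+w\big),\qquad \varrho(\widehat{\mathbf H},\mathbf H)\le\eta\varepsilon,\qquad |w|\le\eta|\Psi(\widehat{\mathbf H})|.$$

Here $\widehat{\mathbf H}(t)$ is the measured state and $w(t)$ is the actuation error. The feedback *tolerates* $\eta$ if, for some initial state, all solutions of level $\eta$ from that state follow the path within $\varepsilon$.

**Problem III.1.** Determine the supremum $\eta^*(\varepsilon)$ of the levels $\eta\in(0,1]$ tolerated by some feedback. Design smooth fields that approach this margin with low gain and converge from almost every initial condition.

The answer involves the following geometric quantity.

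**Definition III.3** (Congestion). The *load* of a closed Lipschitz curve $\gamma$ is

$$\operatorname{load}_\varepsilon(\gamma)=\sup_{\mathbf X\in G}\frac{\operatorname{length}(\gamma\cap B(\mathbf X,\varepsilon))}{\varepsilon},$$

where length is counted with multiplicity over one period. The *congestion* $N(\varepsilon)$ is the infimum of $\max\{1,\operatorname{load}_\varepsilon(\gamma)\}$ over all closed Lipschitz curves that follow the path within $\varepsilon$.

The path itself is a competitor. The infimum discards features that need no memory, such as oscillations smaller than $\varepsilon$ or several identical laps.

### A. A limit for every static feedback

If two passes come too close, noise can transfer the robot from the later one to the earlier one indefinitely.

**Proposition III.4.** *If a bounded feedback tolerates $\eta\in(0,1]$, then $N(20\varepsilon)\le C\eta^{-d}$.*

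*Proof.* From the given initial state, run the feedback in sample-and-hold mode, measuring exactly after each traveled length $\eta\varepsilon/2$. This gives a solution $\mathbf H^0$ on $[0,\infty)$ with $w=0$ and measurement error at most $\eta\varepsilon/2$. It follows the path, so it is bounded and cannot remain forever in an $\varepsilon$-ball.

Set $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $\mathbf H^0$ is at distance $\varepsilon$ from $\mathbf H^0(t_j)$. Call these pieces *legs*. Put $\delta=c\eta\varepsilon$, with $c$ small.

A *return* is an interval $[a,b]$ that contains a whole leg and satisfies $\varrho(\mathbf H^0(a),\mathbf H^0(b))\le\delta$. Returns exist by compactness. Choose one with the fewest whole legs, numbered $j_0,\dots,j_1$.

**The return can be repeated.** Let $\mathbf P$ equal $\mathbf H^0$ on $[0,b)$ and then repeat $\mathbf H^0|_{[a,b)}$ forever, together with its measurements. Write $\mathbf H^0(b)=\mathbf H^0(a)\exp\mathcal S(z)$, with $|z|\le2\delta$, and define

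$$\mathbf H(t)=\mathbf P(t)\exp\big(\theta(t)\mathcal S(z)\big).$$

Here $\theta=0$ before time $b$. At each jump of $\mathbf P$, it is reset to $1$ and decreases to $0$, linearly in arc length, over the next length $\varepsilon$. Thus $\mathbf H$ is continuous.

If $\xi$ is the body twist of $\mathbf P$, that of $\mathbf H$ differs from $\xi$ by at most $C|z||\xi|+|z||\xi|/\varepsilon\le\eta|\xi|$. The measurement error is at most $\eta\varepsilon/2+2\delta\le\eta\varepsilon$. Hence $\mathbf H$ is a solution of level $\eta$ and follows the path.

Let $\gamma$ be the closed geodesic polygon that visits $\mathbf H^0(t_j)$, $j_0\le j\le j_1$, at the times $t_j$ modulo $b-a$. Along each side, both $\gamma$ and $\mathbf P$ stay within $5\varepsilon$ of the initial vertex. Therefore $\gamma$ follows the path within $12\varepsilon$.

**The polygon has small load.** Two of the legs $j_0,\dots,j_1$ whose indices differ by at least two are at distance at least $\delta$. Otherwise, interior points of these legs would give a return with fewer whole legs. The even legs thus have disjoint open $\delta/2$-neighborhoods, as do the odd legs.

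Each neighborhood contains at least $\varepsilon/\delta$ disjoint balls of radius $\delta/2$, so its volume is at least $c\varepsilon\delta^d$. A ball of radius $25\varepsilon$ therefore contains at most $C(\varepsilon/\delta)^d$ vertices of $\gamma$. The sides have length at most $5\varepsilon$, which gives $\operatorname{load}_{20\varepsilon}(\gamma)\le C\eta^{-d}$. ∎

### B. From a separated orbit to a guiding vector field

Subsections B–E use rescaled units. We first show that any well-separated periodic orbit of a divergence-free field can be made attractive without increasing the order of the gain.

**Lemma III.5.** *Let $\delta\le1$ and $1\le\Lambda\le A/\delta$. Let $F$ be a smooth, compactly supported, divergence-free field with $|F|\le A$ and $|\nabla F|\le\Lambda$. Suppose that $F$ has a periodic orbit $\gamma$ satisfying (1), on which $|F|\ge1/A$. Then there is a smooth field $\Psi$, bounded by $C$ and $C\Lambda$-Lipschitz, such that:*

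*(i) $\gamma$ is an exponentially stable periodic orbit that attracts almost every point;*

*(ii) under measurement and actuation errors of size at most $c_2\delta$, the tube $\{D\le c_1\delta\}$ is forward invariant, and $C^{-1}\le\dot s^*\le C$ there.*

*The constants depend on $A$.*

*Proof.* The curvature of $\gamma$ is at most $A\Lambda$. Choose $r=c_1\delta$ so small that F2 applies on $\{D\le2r\}$ and gives

$$|\nabla s^*|\le2,\qquad \langle\nabla s^*,F\rangle\ge\frac1{2A}.$$

At the nearest point, $F$ is orthogonal to the minimizing geodesic. Parallel transport along that geodesic gives $|\langle F,\nabla D\rangle|\le\Lambda D$.

**Normal component.** Choose a smooth $g\ge0$ with $g(x)=x$ near $0$, $g(x)\ge x/2$ on $[0,1]$, $g'\le-2mg$ on $[1,\infty)$, and $g=0$ on $[2,\infty)$. Set

$$Z=-4\Lambda r\,g(D/r)\nabla D.$$

This field is smooth, with $|Z|\le C\Lambda r$ and $|\nabla Z|\le C\Lambda$. For $D\ge r$, F2 gives $\operatorname{div}Z\ge-4\Lambda(g'+2mg)\ge0$.

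**Far field.** In the polar coordinates $(\omega,D)$ supplied by F1, write the volume as $J\,d\omega\,dD$. For a point $(\omega_0,D_0)$ with $D_0\ge r$, consider

$$-a(\omega)b(D)J^{-1}\partial_D.$$

Here $a\ge0$ is a bump function at $\omega_0$. The function $b\ge0$ is supported between $r/2$ and slightly beyond $D_0$, is nonincreasing on $[r,\infty)$, and satisfies $b'(D_0)<0$. We choose the supports so that this field is compactly supported off the cut locus. Its divergence $-ab'/J$ is nonnegative on $\{D\ge r\}$ and positive near the chosen point.

Sum countably many such fields with rapidly decreasing positive coefficients. We obtain a smooth field $Y$ of arbitrarily small $C^1$ norm that points radially inward, vanishes on the cut locus, and has positive divergence almost everywhere on $\{D\ge r\}$.

Set $\Psi=F+Z+Y$. It satisfies the stated bounds, and on $\{D\le r\}$ its trajectories satisfy

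$$\dot D\le-\Lambda D,\qquad \dot s^*\ge\frac1{2A}.\tag{2}$$

**Statement (i).** Exponential stability follows from (2). For large $R$, the compact set $\{D\le R\}$ is forward invariant, because only $Y$ acts near its boundary. Let $E$ consist of its points that never enter $\{D<r\}$. Then $E$ is compact and forward invariant, so its volume cannot increase under the flow. Liouville's formula gives $\int_E\operatorname{div}\Psi\le0$. The integrand is positive almost everywhere on $E$, so $E$ is null. Now let $R\to\infty$.

**Statement (ii).** The errors change the velocity by at most $C\Lambda c_2\delta$. For small $c_2$, this is less than both $\Lambda r/2$ and $1/(8A)$. The claim follows from (2). ∎

### C. A network of hubs and links

Let $V\subset G$ be a maximal $1$-separated set. Distinct vertices are *adjacent* if their distance is at most $3$. By volume comparison, degrees are bounded by a constant $\Delta$. Number the neighbors of each vertex, and define the *lanes*

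$$I_j=4j\mathbf e_1+[0,1]^d,\qquad 1\le j\le\Delta.$$

Let $Q$ be a cube containing all lanes in its interior, and let $Q^+$ be $Q$ enlarged by $1$ on each side.

Take a *hub* $Q^+\times[-1,2]$ for each vertex and a *link* $[-1,2]^d\times[0,1]$ for each ordered adjacent pair $(v,v')$. Glue the bottom of this link, by translation, to the top of hub $v$ around the lane assigned to $v'$. Glue its top to the bottom of hub $v'$ around the lane assigned to $v$.

The result is a flat space $\mathcal N$ with local coordinates $(x,t)$. The coordinate vector fields are globally defined. So is the function $x_2$, because lanes are offset only in the direction $\mathbf e_1$.

**Lemma III.6.** *There is an embedding $\iota:\mathcal N\to G$ that maps hub $v$ into $B(v,1)$ and link $(v,v')$ into $B(v,5)$. Its derivatives up to order three are bounded by $C$, and*

$$\varrho(\iota p,\iota p')\ge c\min\{1,\operatorname{dist}_{\mathcal N}(p,p')\}.$$

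*The constants depend on $Q$.*

*Proof.* We first draw the graph. Treat the ordered pairs in turn, joining $v$ to $v'$ by two geodesic segments through an apex in $B(v,1)$. Require the segments to have length at least $\rho_1$, to meet at an angle at least $\rho_1$, and to stay $\rho_1$ away from vertices other than their own endpoints. The volume of the excluded apexes tends to zero with $\rho_1$.

Also require each new segment to make an angle at least $\rho_2$ with earlier segments at the same vertex, and to stay $\rho_2$ away from all other earlier segments. Seen from that vertex, the forbidden directions lie within $C\rho_2/\rho_1$ of boundedly many points and curves of length at most $C/\rho_1$ in $S^{m-1}$. Since $m-1\ge2$, their measure tends to zero with $\rho_2$. Hence we can fix $\rho_1$, and then $\rho_2$, so that an apex is always available. Round the corners at a smaller fixed scale.

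In normal coordinates on a ball of small fixed radius about $v$, the graph now consists of rays with $\rho_2$-separated directions. Place a scaled hub in the concentric ball of half the radius, compatibly with a fixed orientation of $G$. Join the centers of its lane ends to standard points of the inner sphere by a fixed family of disjoint arcs, initially perpendicular to the hub.

Across the remaining shell, move the standard points to the actual ray directions. This is possible because configuration spaces of $S^{m-1}$ are connected. The bounds are uniform because the $\rho_2$-separated configurations form a compact set.

We now have uniformly separated smooth arcs joining the lane ends. Since $\mathrm{SO}(d)$ is connected, each arc has a normal frame with bounded derivatives that matches the hub frames at both ends. Thicken it along this frame, tapering from the lane width at the ends to a small fixed width. All scales used are fixed constants, which gives the bounds. ∎

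Consider a closed walk $(v_i)_{i\in\mathbb Z/L}$ in the graph. Let $j_i$ and $j_i'$ be the entry and exit lanes of visit $i$. A *routing with separation $\delta$ and gain $\Lambda$* consists of points $x^{(i)}\in[0,1]^d$ and stirring fields $u_v$, supported in $Q$, such that:

- $|u_v|\le C$, and the first derivatives of $u_v$ are bounded by $\Lambda$;
- the flow of $u_{v_i}$ carries $4j_i\mathbf e_1+x^{(i)}$ to $4j_i'\mathbf e_1+x^{(i+1)}$;
- the trajectories of distinct visits to one vertex are at least $\delta$ apart at every $t\in[0,1]$.

**Lemma III.7.** *A routing with $\delta\le1$ and $1\le\Lambda\le C/\delta$ yields $F$ and $\gamma$ as in Lemma III.5, with $A\le C$ and $|\nabla F|\le C\Lambda$. The orbit runs through the hubs and links of the walk in order, and its length is at most $CL$.*

*Proof.* Choose a compactly supported cutoff $\chi$ in the interior of $\mathcal N$, with bounded derivatives. Let it equal $1$ near the regions $Q\times[0,1]$ of the visited hubs and near the lanes joining them along the walk. The field

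$$\widetilde F=\partial_{x_2}(\chi x_2)\,\partial_t-\partial_t(\chi x_2)\,\partial_{x_2}+\sum_{v\text{ visited}}u_v$$

is divergence-free. It equals $\partial_t+\sum_v u_v$ where $\chi$ is locally $1$. Push it forward by $\iota$, divide by the Jacobian, and extend by zero. The resulting field $F$ is divergence-free and has the required bounds.

The routed trajectories join into a periodic orbit $\gamma$, on which $|F|\ge c$. In each chart, its pieces are graphs over $t$ with bounded slope, and distinct pieces are $\delta$ apart at equal heights. Two points of $\gamma$ closer than $c\delta$ therefore lie on the same piece, at comparable distance along it. Lemma III.6 now gives (1). ∎

### D. Routing by exchanges

**Lemma III.8.** *For a fixed cube $Q$, every closed walk that visits each vertex at most $q$ times has a routing with separation $cq^{-1/d}$ and gain $Cq^{1/d}$.*

*Proof.* Let $n=\lceil q^{1/d}\rceil$. Assign distinct points of $n^{-1}\mathbb Z^d\cap[0,1]^d$ to the traversals of each link. At each hub, the correspondence between entry and exit points is injective. Extend it to a permutation of the grid

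$$n^{-1}\mathbb Z^d\cap\big([0,4\Delta+1]\times[0,1]^{d-1}\big).$$

By Lemma II.1, it is a product of $Cn$ rounds, some possibly empty. Give the rounds equal time intervals. Perform each exchange with the field of Lemma II.3(i), scaled by $1/n$.

The supports within a round are disjoint and contain no other grid points. Velocities are at most $C$, first derivatives are at most $Cn$, and the points remain $c/n$ apart. ∎

### E. Routing by a shift register

The gain in Lemma III.8 is high because neighboring strands turn in different directions. To avoid this, we write the future route in the digits of the offset. Nearby strands then share their next several turns and separate gradually. Random additional labels keep distinct passes apart.

**Lemma III.9.** *Let $\alpha>1/d$. For a cube $Q$ and constants depending on $\alpha$, every closed walk that visits each vertex at most $q$ times has a routing with separation $cq^{-\alpha}$ and gain $C$. One stirring field serves all hubs and all walks.*

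*Proof.* Set $n=d-1\ge1$. For a large odd integer $b$, define

$$\mathcal A=\{1,3,\dots,b-2\}^n,\qquad M=\lfloor|\mathcal A|/\Delta^2\rfloor.$$

Since $M\ge cb^n$ and $\alpha d>1$, we can fix $b$, as large as needed, with

$$b^n\le(M/2)^{\alpha d}.\tag{3}$$

Assign a distinct symbol $\sigma\in\mathcal A$ to each triple $(j,j',a)$ consisting of an entry lane, an exit lane and a label $a\in\{1,\dots,M\}$. Put $\nu(\sigma)=\sum_{k=1}^n\sigma_kb^{k-1}$. Distinct symbols have values of $\nu$ that differ by at least $2$.

**The stirring field.** Write $x=(x_1,y)\in\mathbb R\times\mathbb R^n$. The map

$$T_\sigma(x_1,y)=\Big(b^nx_1-\nu(\sigma),\ \frac{\sigma+y}{b}\Big)$$

has determinant one. It sends

$$R_\sigma=b^{-n}[\nu(\sigma),\nu(\sigma)+1]\times[0,1]^n$$

onto

$$R_\sigma'=[0,1]\times b^{-1}\big(\sigma+[0,1]^n\big).$$

Place $R_\sigma$ in lane $j$ and $R_\sigma'$ in lane $j'$. Each of the two families is disjoint, so Lemma II.3(ii) gives one stirring field realizing all these maps. Take $Q$ to contain its support.

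**The orbit.** Choose labels $a_i$, and let $\sigma^{(i)}$ be the symbol of $(j_i,j_i',a_i)$. Define

$$x_1^{(i)}=\sum_{k\ge0}\nu(\sigma^{(i+k)})\,b^{-n(k+1)},\qquad y^{(i)}=\sum_{k\ge1}\sigma^{(i-k)}b^{-k}.$$

Then $x^{(i)}\in R_{\sigma^{(i)}}$ and $T_{\sigma^{(i)}}x^{(i)}=x^{(i+1)}$, whatever the labels are.

Let $\ell$ be the least positive integer with $(M/2)^{d\ell}\ge11q$. The *window* of visit $i$ is the string $(a_{i-n\ell},\dots,a_{i+\ell-1})$, of length $W=d\ell$. If two visits have different windows, their symbols differ within $\ell$ places of the future or $n\ell$ places of the past. At the first such place in that direction, the digits differ by at least $2$, while the remaining tail contributes at most $1$. Hence

$$|x^{(i)}-x^{(i')}|\ge b^{-n\ell}.\tag{4}$$

**The labels.** We claim that distinct visits to the same vertex can be given distinct windows. If $L\le M$, use distinct labels. Otherwise,

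$$W\le d+\log_2(11L)\le L/2,$$

because we may assume $q\le L$ and $M$ is large.

Choose the labels independently and uniformly. Equality of the windows of $i\ne i'$ imposes $W$ equations $a_k=a_{k+i'-i}$. These equations form a forest. Indeed, a cycle would require a whole coset of a nontrivial subgroup of $\mathbb Z/L$ to lie among $W\le L/2$ consecutive indices. The probability of equality is therefore $M^{-W}$.

Consider these events for pairs of visits to a common vertex. An event shares a label with the event of $\{i,i'\}$ only if one of its indices is within $W-1$ of $i$ or $i'$. There are fewer than $4Wq$ such events. Since

$$4eWq\,M^{-W}\le11q\,(M/2)^{-W}\le1,$$

Lemma II.2 proves the claim.

Finally, (3) and the minimality of $\ell$ give $b^{-n\ell}\ge b^{-n}(11q)^{-\alpha}$. Entry points in different lanes are at least $1$ apart, and those in the same lane satisfy (4). The fixed stirring field changes distances by at most a constant factor. ∎

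### F. Main results

**Theorem III.10.** *Let $m\ge3$, $\varepsilon\le\varepsilon_0$, $\operatorname{diam}\mathcal C\ge10\varepsilon$ and $\alpha\ge1/(m-1)$. Let $\gamma_0$ be a closed Lipschitz curve that follows the path within $\varepsilon/20$, for example the path itself. Suppose that $\operatorname{load}_{\varepsilon/20}(\gamma_0)\le q$, where $q\ge1$. Then there is a smooth feedback $\Psi$, with $|\Psi|\le C$, such that:*

*(i) without noise, almost every trajectory converges to an exponentially stable periodic orbit $\gamma$ of length at most $C\operatorname{length}(\gamma_0)$;*

*(ii) every solution of noise level $cq^{-\alpha}$ that starts within $c\varepsilon q^{-\alpha}$ of $\gamma$ follows the path within $\varepsilon$, and advances along $\gamma$ at a rate between $1/C$ and $C$;*

*(iii) the Lipschitz constant of $\Psi$ is at most $C/\varepsilon$ if $\alpha>1/(m-1)$, and at most $Cq^{\alpha}/\varepsilon$ if $\alpha=1/(m-1)$.*

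*The constants depend only on $G$, its metric and $\alpha$.*

*Proof.* Rescale so that $\varepsilon/20=1$. Sample $\gamma_0$ at equal arc-length intervals between $1/2$ and $1$. Replace each sample by a nearest vertex of $V$ and merge consecutive repetitions. This gives a closed walk with $L\le2\operatorname{length}(\gamma_0)$. Each visit to $v$ accounts for a separate arc of $\gamma_0$ of length $1/2$ inside $B(v,2)$. Thus no vertex is visited more than $Cq$ times.

Apply Lemma III.8 if $\alpha=1/d$, and Lemma III.9 otherwise. Then apply Lemmas III.7 and III.5. This proves (i) and, on returning to the original units, (iii).

For (ii), match each hub passage of $\gamma$ with the corresponding run of samples, and each link with the next sample arc. This shows that $\gamma$ follows $\gamma_0$ within $7$. By Lemma III.5(ii), the noisy solutions follow $\gamma$ within $1$. They therefore follow the path within $1+7+1<20$. ∎

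**Theorem III.11** (Optimal noise margin). *Let $m\ge3$, $\varepsilon\le\varepsilon_0$ and $\operatorname{diam}\mathcal C\ge10\varepsilon$. Then*

$$c\,N(\varepsilon/20)^{-1/(m-1)}\ \le\ \eta^*(\varepsilon)\ \le\ C\,N(20\varepsilon)^{-1/(m-1)},$$

*with constants depending only on $G$ and its metric.*

*Proof.* The upper bound is Proposition III.4. For the lower bound, apply Theorem III.10 with $\alpha=1/(m-1)$ to a curve of load at most $2N(\varepsilon/20)$. ∎

The bounds on speed and length in Theorem III.10 show that the low gain does not come from slowing the robot or from long detours. For $\alpha>1/(m-1)$, the field $F$ depends only on which part of the network is used. The order of the passes, however complicated, is stored in the small correction $Z+Y$.

### G. Convergence to the exact path

Without noise, the offset that serves as memory can shrink to zero.

**Theorem III.12.** *Let $m\ge3$, and let $\mathbf H_d$ be any piecewise smooth closed path. There is an open set $\Omega\subset G$ of full measure with a smooth, forward complete vector field whose trajectories all satisfy*

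$$\varrho\big(\mathbf H(t),\mathbf H_d(t+s_0)\big)\to0$$

*for some $s_0$ depending on the initial state. There is also a bounded smooth field on all of $G$ whose trajectories in $\Omega$ satisfy $\varrho(\mathbf H(t),\mathbf H_d(s(t)))\to0$, with $s$ continuous, nondecreasing and unbounded.*

*Proof.* Since $m\ge3$, general position shows that $U=G\setminus\mathcal C$ is connected. It also provides a smooth injective immersion $\gamma:\mathbb R\to U$ with

$$\varrho(\gamma(s),\mathbf H_d(s))\le(1+|s|)^{-1}.$$

Both ends approach $\mathcal C$, so $\gamma$ is a proper embedding in $U$.

Give $U$ a complete metric and apply F1. An open set $\Omega$ of full measure is identified with a fiberwise star-shaped domain of points $(s,y)\in\mathbb R\times\mathbb R^d$. Choose a smooth $r(s)>0$ so small that the disc $|y|\le2r(s)$ lies in this domain and is within $\varrho$-distance $(1+|s|)^{-1}$ of $\gamma(s)$. With $z=y/r(s)$, set

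$$\dot z=-z,\qquad \dot s=\zeta(|z|),$$

where $\zeta\ge0$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Every trajectory stays in $\Omega$ and eventually has $|z|\le1$ and $\dot s=1$. This proves the first statement.

For the second, multiply the field by a positive function $\lambda\le1$ on $\Omega$. Take $\lambda$ to be a sum of compactly supported bumps whose coefficients decrease so rapidly that the product is bounded and extends smoothly by zero. This only reparametrizes the forward orbits. ∎

The second field vanishes on $\mathcal C$, in agreement with the obstruction in [4]. Its trajectories in $\Omega$ pass ever closer to the crossings without reaching them. No noise tolerance is claimed in Theorem III.12.

## IV. Particular Cases

### A. Paths on a graph

Let $\Gamma\subset G$ be a finite embedded graph whose smooth edges leave each vertex in distinct directions. The lemniscate is an example.

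**Proposition IV.1.** *Let the path be a closed walk on $\Gamma$ that never backtracks and is not a repetition of a shorter walk. Suppose that it traverses its busiest edge $q$ times. For all $\varepsilon$ below a threshold depending on $\Gamma$,*

$$cq\le N(\varepsilon)\le Cq,\qquad c\,q^{-1/(m-1)}\le\eta^*(\varepsilon)\le C\,q^{-1/(m-1)}.$$

*The constants depend on $\Gamma$, but not on the walk.*

*Proof.* The path itself has load at most $Cq$. Conversely, let a closed curve $\gamma$ follow it within $\varepsilon$. Fix a retraction $\pi$ of a neighborhood onto $\Gamma$ that is the nearest-point projection near the edge midpoints.

For small $\varepsilon$, suitable lifts of $\pi\circ\gamma$ and of the reparametrized path to the universal covering tree stay a bounded distance apart. Their deck transformations are therefore nontrivial and fix the same end. The stabilizer of that end is cyclic. The deck transformation of the path generates it, because the walk is not a repetition.

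Hence $\pi\circ\gamma$ crosses the busiest edge at least $q$ times per period. Each crossing contributes length at least $c\varepsilon$ within $3\varepsilon$ of the midpoint. Covering that ball by boundedly many $\varepsilon$-balls gives $\operatorname{load}_\varepsilon(\gamma)\ge cq$. Theorem III.11 gives the bounds on $\eta^*$. ∎

### B. Rigid bodies

For these paths, the optimal margin is of order $q^{-1/2}$ on $\mathbb R^3$, $\mathrm{SE}(2)$ and $\mathrm{SO}(3)$. On $\mathrm{SE}(3)$ it is of order $q^{-1/5}$. This holds even when the desired motion is a pure translation, because the orientation tolerance also stores information.

### C. The plane and virtual coordinates

The assumption $m\ge3$ cannot be dropped. In the plane, a curve that follows a lemniscate within a small tolerance must cross itself after completing one lobe. Apply this to the sample-and-hold solution of Proposition III.4. Repeating that lobe forever, with its measurements, gives a solution of the same noise level that never visits the other lobe. Thus no positive noise level is tolerated.

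Now add $k$ virtual coordinates, subject to the same noise and confined within $\varepsilon$ of zero. This is Problem III.1 on $G\times\mathbb R^k$ for the path $(\mathbf H_d,0)$. Inclusion and projection show that the congestion is unchanged up to constants. Provided that $m+k\ge3$, the exponent becomes $1/(m+k-1)$. The virtual coordinate of [4] escapes this bound because its range is not confined.

## V. Conclusion

In dimension at least three, a static vector field can follow a self-intersecting closed path. The price is a noise margin of order $N^{-1/(m-1)}$, which no bounded static feedback improves beyond constant factors in margin and tolerance. Every larger exponent is attained with a gain that does not depend on the path.

Our constants are not optimized, and the noise guarantee applies once the state is near the limit cycle. We do not know whether the endpoint $\alpha=1/(m-1)$ can be attained with a path-independent gain. The corresponding margins for underactuated systems and for random noise also remain to be determined.

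## References

[1] F. Bartelt, L. C. A. Pimenta, W. Yao, and V. M. Gonçalves, "Vector fields for path following on Lie groups with application in robot control," arXiv:2602.21450, 2026.

[2] V. M. Gonçalves, L. C. A. Pimenta, C. A. Maia, B. C. O. Dutra, and G. A. S. Pereira, "Vector fields for robot navigation along time-varying curves in $n$-dimensions," *IEEE Trans. Robot.*, vol. 26, 2010.

[3] A. M. C. Rezende, V. M. Gonçalves, and L. C. A. Pimenta, "Constructive time-varying vector fields for robot navigation," *IEEE Trans. Robot.*, vol. 38, 2022.

[4] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robot.*, vol. 37, 2021.

[5] Z. Xiao *et al.*, "Decoupling physical speed from path parameterization in singularity-free guiding vector fields," arXiv:2609.19726, 2026.

[6] J. P. van Gool, H. G. de Marina, B. Jayawardhana, and S. Ahmed, "Flatness-based geometric path following via guiding vector fields," arXiv:2610.08486, 2026.

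[7] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, vol. 19, 1967.

[8] M. Gromov and L. Guth, "Generalizations of the Kolmogorov–Barzdin embedding estimates," *Duke Math. J.*, vol. 161, 2012.

[9] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[10] R. Cardona, E. Miranda, D. Peralta-Salas, and F. Presas, "Constructing Turing complete Euler flows in dimension 3," *Proc. Natl. Acad. Sci. USA*, vol. 118, 2021.

[11] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

[12] S. Hayes, C. Grebogi, and E. Ott, "Communicating with chaos," *Phys. Rev. Lett.*, vol. 70, 1993.

[13] M. Braverman, J. Schneider, and C. Rojas, "Space-bounded Church–Turing thesis and computational tractability of closed systems," *Phys. Rev. Lett.*, vol. 115, 2015.

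[14] P. Ashwin and C. Postlethwaite, "On designing heteroclinic networks from graphs," *Physica D*, vol. 265, 2013.

[15] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, 2001.

[16] T. Sakai, *Riemannian Geometry*. American Mathematical Society, 1996.

[17] N. Alon, F. R. K. Chung, and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Math.*, vol. 7, 1994.

[18] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.
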